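\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\CMA}{\texttt{CMA}}
\newcommand{\NMCMA}{\texttt{NMCMA}}

\title{Lower bounds for ease-controlled Random Reshuffling gradient Algorithms under Lipschitz smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the worst-case cost of \CMA\ and \NMCMA, the monotone and nonmonotone controlled versions of Incremental Gradient and Random Reshuffling due to Seccia, Coppola, Liuzzi and Palagi. We keep their assumptions: a coercive sum of $P$ functions with $L$-Lipschitz gradients. The worst case is taken over problems with given $P$, $L$, initial gap $\Delta$, and a positive bound on the gradient variance at the starting point only. For any fixed parameters, and $L\Delta$ above an explicit threshold, we prove that \CMA\ (without its optional improvement step) needs $\exp(\Theta(1/\eps))$ epochs to reach gradient norm $\eps$. The hard problems have a convex objective in two variables, and they are hard for every sequence of permutations. On the same class \NMCMA\ needs $\Theta(\eps^{-2})$ epochs, and so does \CMA\ once one of its tests is changed. We then show that a linesearch that is used only sporadically cannot improve the worst-case order. With inner stepsizes at most $1/L$, every controlled scheme needs either $\Omega(\eps^{-2})$ extrapolation steps or $\Omega(\eps^{-4})$ epochs on a high-dimensional problem, even if it chooses stepsizes and permutations with full knowledge of that problem. For small $\eps$ both bounds are tight, including their dependence on $P$.
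\end{abstract}

\section{Introduction}

We are concerned with the minimization of a finite sum,
\begin{equation}\label{eq:problem}
\min_{w\in\R^n}\quad f(w)=\sum_{p=1}^P f_p(w),
\end{equation}
of $P\ge2$ smooth functions that need not be convex. A point $w$ is $\eps$-stationary if $\|\nabla f(w)\|\le\eps$.

The Incremental Gradient method (IG) and Random Reshuffling (RR) proceed by epochs. An epoch takes one gradient step on each component, in a fixed order for IG and in a fresh random order for RR. Their nonconvex theory usually asks for more than smoothness, for instance a growth condition on the component gradients \cite{BT00} or a lower bound on each component \cite{LMQ}. Under global conditions on the variance, $O(\eps^{-3})$ epochs give an $\eps$-stationary point \cite{MKR20,NTPND21}. Malinovsky, Mishchenko and Richt\'arik \cite{MMR22} showed that it pays to run the epoch with a small stepsize and then take a longer step, based on the Lipschitz constant, along the resulting direction.

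Seccia, Coppola, Liuzzi and Palagi \cite{SCLP} dispense with the additional conditions by controlling the epochs. A watchdog test decides whether the end point of an epoch is kept. If the test fails, a derivative-free linesearch may extrapolate along the direction of the epoch, and the inner stepsize may be reduced. They give a monotone algorithm, \CMA, and a nonmonotone one, \NMCMA, based on the rule of \cite{GLL86}. Both have a stationary limit point whenever $f$ is coercive and the $\nabla f_p$ are Lipschitz continuous. No rate is given. The two algorithms are presented as theoretically incomparable, and the linesearch as a safeguard that is seldom needed.

Lower bounds for shuffling methods have mostly concerned convex or Polyak--{\L}ojasiewicz objectives and constant stepsizes \cite{SS20,RGP20,CLY23}; those of \cite{CLY23} include arbitrary permutations. The recent survey \cite{E27} records no lower bound specific to RR for smooth nonconvex sums. General oracle bounds \cite{CDHS20,ACDFSW23,ZG19} count gradient evaluations, so they do not distinguish a plain epoch from one followed by a linesearch. Closest to our setting, Fazla, Kaya, Upadhyay and Hashemi \cite{FKUH26} consider stochastic oracles whose variance may grow with the squared distance from the starting point (see also \cite{AMW25}). They obtain polynomial lower bounds by forcing the method to travel a distance of order $1/\eps$.

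These results leave open which rates can be attached to the convergence theorems of \cite{SCLP}, and how rarely the linesearch can be used. We address both questions.

\section{Assumptions and summary of contributions}\label{sec:summary}

We work under the two assumptions of \cite{SCLP}.

\begin{assumption}\label{ass:coercive}
All the level sets of $f$ are compact.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Each $\nabla f_p$ is $L$-Lipschitz continuous on $\R^n$.
\end{assumption}

Put $\ell=PL$, which is a Lipschitz constant of $\nabla f$, and
\[
\xi_p(w)=P\nabla f_p(w)-\nabla f(w),\qquad \sigma(w)^2=\frac1P\sum_{p=1}^P\|\xi_p(w)\|^2 .
\]
We denote by $\F=\F(P,L,\Delta,\sigma_0)$ the class of problems \eqref{eq:problem}, in any dimension and with a given starting point $w^0$, that satisfy both assumptions and
\[
f(w^0)-\inf f\le\Delta,\qquad \sigma(w^0)\le\sigma_0 .
\]
Every problem covered by \cite{SCLP} belongs to such a class. We write $N=\ell\Delta/\eps^2$, which is the order of the number of steps needed by full gradient descent.

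Our first contribution is the worst-case number of epochs that the controlled algorithms need on $\F$ as $\eps\to0$. Their parameters are arbitrary, but do not depend on $\eps$.
\begin{itemize}
\item \CMA\ needs $\exp(\Theta(1/\eps))$ epochs, provided that $\sigma_0>0$ and $L\Delta$ satisfies \eqref{eq:threshold} below (Propositions \ref{prop:exp} and \ref{prop:cma}). Thus the best uniform guarantee on the gradient norm after $K$ epochs has order $1/\log K$.
\item \NMCMA\ needs $\Theta(\eps^{-2})$ epochs. The same holds for \CMA\ if its test $\|d^k\|\le\tau\zeta^k$ is replaced by $\|d^k\|^2\le\tau\zeta^k$ (Propositions \ref{prop:cma} and \ref{prop:nmcma}, and Remark \ref{rem:tight}).
\end{itemize}
The upper bounds use only that $f$ is bounded below, not that it is coercive. Uncontrolled IG and RR, with a stepsize tuned to $\eps$, need $O(\eps^{-4})$ epochs on $\F$. So the exponential cost is caused by the control.

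Our second contribution applies to every way of controlling the epochs with inner stepsizes at most $1/L$. Let $\omega=1$ if the order of the components is fixed, and $\omega=P^{-1/2}$ if the permutations are random or freely chosen. When $\omega N$ exceeds an absolute constant, there is a problem in $\F$ on which reaching an $\eps$-stationary point takes
\[
\text{either}\quad \Omega(N)\ \text{extrapolation steps}\qquad\text{or}\qquad \Omega(\omega N^2)\ \text{epochs}
\]
(Proposition \ref{prop:tradeoff}). The first bound is attained by extrapolating at every epoch. For $\sigma_0=0$, the second is attained by never extrapolating (in expectation, in the case of RR).

Section \ref{sec:framework} defines the controlled schemes and gives two benchmarks. Section \ref{sec:cma} treats \CMA\ and \NMCMA. Section \ref{sec:tradeoff} proves the general lower bound, and Section \ref{sec:concl} concludes.

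\section{Controlled mini-batch schemes and basic properties}\label{sec:framework}

Given a point $w^k$, a stepsize $\zeta^k>0$ and a permutation $h_1,\dots,h_P$, an epoch computes
\[
\widetilde w_0=w^k,\qquad \widetilde w_i=\widetilde w_{i-1}-\zeta^k\nabla f_{h_i}(\widetilde w_{i-1}),\qquad d^k=-\sum_{i=1}^P\nabla f_{h_i}(\widetilde w_{i-1}).
\]
Its trial point is $\widetilde w^k=\widetilde w_P=w^k+\zeta^kd^k$. A \emph{controlled scheme} then chooses $\alpha^k\in\R$ and sets
\begin{equation}\label{eq:outer}
w^{k+1}=w^k+\alpha^kd^k .
\end{equation}
We call the epoch \emph{plain} if $0\le\alpha^k\le\zeta^k$, and an \emph{extrapolation} otherwise. Plain epochs include accepting the trial point, discarding it, and backtracking from it. We write $g^k=\nabla f(w^k)$, and $e^k=d^k+g^k$ for the error in the direction.

Centering a family of vectors does not increase its mean square norm. Hence Assumption \ref{ass:smooth} gives
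\begin{equation}\label{eq:growth}
\sigma(w)\le\sigma_0+\ell\|w-w^0\| .
\end{equation}
The next two statements follow from standard arguments \cite{MKR20,MMR22} combined with \eqref{eq:growth}. Their proofs are in the Appendix.

\begin{lemma}\label{lem:error}
Under Assumption \ref{ass:smooth},
\[
\|e^k\|\le\tfrac12\,\zeta^k\ell\exp(\zeta^k\ell)\,\bigl(\|g^k\|+V^k\bigr),
\]
where $0\le V^k\le\sigma(w^k)$. For a uniformly random permutation, $\E(V^k)^2\le\sigma(w^k)^2/P$.
\end{lemma}

\begin{proposition}\label{prop:bench}
Consider a problem in $\F$.
\begin{itemize}
\item[i)] If $\alpha^k=1/\ell$ and each $\zeta^k$ is so small that $\|e^k\|\le\eps/2$, then some $w^k$ with $k\le3N$ is $\eps$-stationary.
\item[ii)] Let $\omega=1$ for IG and $\omega=P^{-1/2}$ for RR. If $K\ge\max\{16N,\ 182\,\omega N^2,\ 32\,\omega N\sigma_0/\eps\}$ and $\alpha^k=\zeta^k=8\Delta/(K\eps^2)$, then $\frac1K\sum_{k<K}\E\|g^k\|^2\le\eps^2$.
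\end{itemize}
\end{proposition}

\section{Complexity of the Controlled mini-batch Algorithms}\label{sec:cma}

We recall the algorithms of \cite{SCLP}. Their parameters are $\zeta^0,\tau>0$ and $\theta,\gamma,\delta\in(0,1)$. A \emph{cut} sets $\zeta^{k+1}=\theta\zeta^k$; without a cut, $\zeta^{k+1}=\zeta^k$.

The linesearch is based on a sufficient decrease test. It returns $0$ if $\zeta^k$ fails the test. Otherwise it starts from $\alpha=\zeta^k$ and replaces $\alpha$ by $\alpha/\delta$ for as long as $\alpha/\delta$ passes the test and $f(w^k+(\alpha/\delta)d^k)\le f(w^k+\alpha d^k)$. It then returns $\alpha$.

After each epoch, \CMA\ executes the first of the following rules that applies.
\begin{itemize}
\item[(C1)] If $f(\widetilde w^k)\le f(w^k)-\gamma\zeta^k$, set $\alpha^k=\zeta^k$.
\item[(C2)] If $\|d^k\|\le\tau\zeta^k$, cut. Set $\alpha^k=\zeta^k$ if $f(\widetilde w^k)\le f(w^0)$, and $\alpha^k=0$ if not.
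\item[(C3)] Obtain $\widetilde\alpha$ from the linesearch with the test $f(w^k+\alpha d^k)\le f(w^k)-\gamma\alpha\|d^k\|^2$. Cut if $\widetilde\alpha\|d^k\|^2\le\tau\zeta^k$. Set $\alpha^k=\widetilde\alpha$ if $\widetilde\alpha>0$, and choose $\alpha^k$ as in (C2) if not.
\end{itemize}
In \cite{SCLP} the point \eqref{eq:outer} may optionally be replaced by any point that is no worse, for instance a global minimizer. As in the experiments of \cite{SCLP}, we do not use this option.

\NMCMA\ has a memory $M\ge0$ and uses $R^k=\max_{0\le i\le\min\{k,M\}}f(w^{k-i})$. Its rules are as follows.
\begin{itemize}
\item[(N1)] If $f(\widetilde w^k)\le R^k-\gamma\zeta^k\max\{1,\|d^k\|\}$, set $\alpha^k=\zeta^k$.
\item[(N2)] If $\|d^k\|\le\tau\zeta^k$, cut and set $\alpha^k=0$.
\item[(N3)] Obtain $\alpha^k$ from the linesearch with the test $f(w^k+\alpha d^k)\le R^k-\gamma\alpha^2\|d^k\|^2$. Cut if $(\alpha^k)^2\|d^k\|^2\le\tau\zeta^k$.
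\end{itemize}

\subsection{An exponential lower bound for the monotone algorithm}

The error $e^k$ can be as large as $\zeta^k$ times the distance travelled. A cut should reduce it. However, when $\|d^k\|$ is slightly above $\tau\zeta^k$, rule (C3) can travel a distance of order $\eps/\zeta^k$ while decreasing $f$ by only $O(\eps)$. The error can therefore keep cancelling a gradient of size $\eps$ through order $1/\eps$ cuts. After that, we lead the algorithm onto a steep slope, where (C1) accepts exponentially many tiny steps.

We assume $\sigma_0>0$ and
\begin{equation}\label{eq:threshold}
L\Delta\ge\frac{32\gamma}{\delta\min\{1-\gamma,1-\delta\}} .
\end{equation}
For the values $\gamma=10^{-6}$ and $\delta=1/2$ used in \cite{SCLP}, this reads $L\Delta\ge1.28\cdot10^{-4}$.

\paragraph{Constants.} Choose $b>0$ such that $\kappa=\exp(-b)$ and $\bar\gamma=(1-\kappa)/b$ satisfy
\begin{equation}\label{eq:b}
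\delta\bar\gamma+(1-\delta)\kappa<\gamma<\bar\gamma .
\end{equation}
This is possible because $\bar\gamma$ decreases from $1$ to $0$ as $b$ grows, and $\kappa<\bar\gamma$: take $b$ slightly below the value at which $\bar\gamma=\gamma$. Fix a $C^\infty$ function $H$ with compact support in $(-2,2)^2$ such that $H(x,z)=z$ on $[-1,1]^2$. Choose $\lambda>0$ with
\[
\lambda\sup\|\nabla^2H\|\le L/4,\qquad 2\lambda\zeta^0\le1,\qquad 2P\lambda\le\sigma_0 .
\]
Put $\mu=L/8$, $\varrho=4\sqrt\gamma/L$ and $A=4\tau/(\theta\lambda\mu)$. None of these numbers depends on $\eps$. Now set
\[
a_j=A\eps\kappa^j,\qquad r_j=\kappa^{-j},\qquad J=\left\lfloor\frac{\kappa\delta\Delta}{20a_0}\right\rfloor .
\]
As $\eps\to0$ we have $a_0\to0$ and $J\to\infty$. We take $\eps$ so small that
\begin{equation}\label{eq:small}
\begin{gathered}
a_0\le\tau\zeta^0,\quad a_0^2<\gamma,\quad a_0\zeta^0\le\frac{1-\theta}2,\quad a_0+\eps\le\frac\lambda2,\quad ba_0\le L,\\
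\frac{\delta\Delta}{2a_0}\ge\max\Bigl\{\frac4\kappa,\frac{2\varrho}{1-\delta}\Bigr\},\quad r_{J+1}\ge\varrho,\quad \frac{a_0}2+\frac{2\eps^2}\mu\le\frac\Delta4 .
\end{gathered}
\end{equation}

\paragraph{The trajectory.} As in the examples of Cartis, Gould and Toint \cite{CGT10}, we prescribe the iterates first and then fit the functions to them. Let $\bar\zeta_{-1}=\zeta^0$. For $j\ge0$, let $\bar\zeta_j$ be the largest number of the form $\theta^i\zeta^0$, $i\ge0$, that is smaller than $a_j/\tau$. Since $a_0\le\tau\zeta^0$,
\begin{equation}\label{eq:zbar}
\theta a_j\le\tau\bar\zeta_j<a_j .
\end{equation}
Starting from $X_0=0$, define for $0\le j\le J$
\[
Y_j=X_j+a_j\frac{\bar\zeta_{j-1}-\bar\zeta_j}{1-\theta},\qquad X_{j+1}=Y_j+s_j .
\]
Here $s_j$ is the unique number of the form $\bar\zeta_ja_j\delta^{-i}$, $i\in\mathbb Z$, such that
\[
4r_{j+1}\le s_j<\frac{4r_{j+1}}\delta\quad(j<J),\qquad\qquad \frac{\delta\Delta}{2a_J}\le s_J<\frac{\Delta}{2a_J}.
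\]
By \eqref{eq:small}, $0\le Y_j-X_j\le\frac12$, $s_J\ge4r_{J+1}$ and $(1-\delta)s_J\ge2\varrho$. Since $\bar\zeta_ja_j\le\frac12$, the exponent $i$ in each $s_j$ is positive.

\paragraph{The functions.} Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(x)=\begin{cases}
-a_0, & x\le0,\\
-a_j, & X_j\le x\le Y_j,\quad j\le J,\\
-a_j\exp\bigl(-b(x-Y_j)/s_j\bigr), & Y_j\le x\le X_{j+1},\quad j<J,\\
-a_J+\frac L2\max\{0,\,x-X_{J+1}+2\varrho\}, & x\ge Y_J .
\end{cases}
\]
This derivative is continuous, nondecreasing and $L/2$-Lipschitz. Moreover,
\begin{equation}\label{eq:wall}
\sqrt\gamma\le\varphi'(x)\le L\varrho\qquad\text{for } X_{J+1}-\varrho\le x\le X_{J+1}.
\end{equation}
Let $\psi(z)=\frac\mu2z^2+2\eps z$. We split it as $\psi=u_1+u_2$ by prescribing
\[
u_1'(z)=\max\{\eps-\mu z,-\eps\}\quad(z\ge0),\qquad u_2'(z)=\max\{\eps+\mu z,-\eps\}\quad(z\le0).
\]
The two prescriptions are consistent at $0$, because $\psi'(0)=2\eps$. Both $u_1'$ and $u_2'$ are $2\mu$-Lipschitz on $\R$. Finally, let
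\[
B(x,z)=\lambda\sum_{j=0}^{J+1}r_j^2\,H\Bigl(\frac{x-X_j}{r_j},\frac z{r_j}\Bigr).
\]
The terms have disjoint supports, since $X_{j+1}-X_j\ge4r_{j+1}\ge2r_j+2r_{j+1}$. So $\nabla B$ is $L/4$-Lipschitz, and $\nabla B=(0,\lambda r_j)$ on the square $Q_j=[X_j-r_j,X_j+r_j]\times[-r_j,r_j]$. The problem is
\begin{equation}\label{eq:example}
f_1=\varphi(x)+u_1(z)+B(x,z),\qquad f_2=u_2(z)-B(x,z),\qquad f_p=0\quad(p\ge3),
\end{equation}
with $w^0=(0,0)$.

\begin{lemma}\label{lem:member}
Problem \eqref{eq:example} belongs to $\F(P,L,\Delta,\sigma_0)$, and its objective is convex.
\end{lemma}
\begin{proof}
The objective $f=\varphi(x)+\psi(z)$ is convex and coercive, and the bounds above give Assumption \ref{ass:smooth}. Also $\sigma(w^0)\le P\max_p\|\nabla f_p(w^0)\|\le P(a_0+\eps+\lambda)\le\sigma_0$. By \eqref{eq:wall}, $\varphi$ is minimized in $[0,X_{J+1}]$. Since $a_js_j<4a_0/(\kappa\delta)$ for $j<J$,
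\[
f(w^0)-\inf f\le\sum_{j=0}^Ja_j\bigl(\tfrac12+s_j\bigr)+\frac{2\eps^2}\mu\le\frac{5a_0J}{\kappa\delta}+\frac{a_0}2+\frac\Delta2+\frac{2\eps^2}\mu\le\Delta .\qedhere
\]
\end{proof}

The next lemma shows that an epoch does not see the derivative $\psi'(0)=2\eps$.

\begin{lemma}\label{lem:mask}
Let $0\le j\le J+1$ and $\theta a_j/\tau\le\zeta\le\zeta^0$. Suppose that $x$ and $x-\zeta\varphi'(x)$ are both within distance $r_j$ of $X_j$. Then, for every permutation, the epoch from $(x,0)$ with stepsize $\zeta$ returns $d=(-\varphi'(x),0)$.
\end{lemma}
\begin{proof}
Put $q=\lambda r_j$, so that $q\ge2\eps$. We have $\zeta q/2\ge\theta\lambda a_0/(2\tau)=2\eps/\mu$ and $2\zeta q\le r_j$. Hence both numbers $\zeta(q\pm\eps)$ lie in $[2\eps/\mu,r_j]$. The zero components do not move the point.

If $f_1$ comes before $f_2$, the first gradient is $(\varphi'(x),q+\eps)$. It leads to $(x-\zeta\varphi'(x),-\zeta(q+\eps))\in Q_j$, where $\nabla f_2=(0,-\eps-q)$.

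If $f_2$ comes first, its gradient is $(0,\eps-q)$. It leads to $(x,\zeta(q-\eps))\in Q_j$, where $\nabla f_1=(\varphi'(x),q-\eps)$.

In both cases the two gradients add up to $(\varphi'(x),0)$.
\end{proof}

We can now prove the first lower bound.

\begin{proposition}\label{prop:exp}
Fix the parameters of \CMA, $P\ge2$, $\sigma_0>0$, and $L,\Delta$ satisfying \eqref{eq:threshold}. There is $c>0$ such that, for every sufficiently small $\eps$, some problem in $\F(P,L,\Delta,\sigma_0)$ with $n=2$ and $f$ convex has the following property. For every sequence of permutations, the iterates of \CMA\ satisfy
\[
\|\nabla f(w^k)\|\ge2\eps\qquad\text{for all } k\le\exp(c/\eps).
\]
\end{proposition}
\begin{proof}
We use problem \eqref{eq:example}. Since $\|\nabla f(x,0)\|\ge2\eps$, it suffices to keep the iterates on the axis $z=0$. We claim that, for $j=0,\dots,J+1$, \CMA\ reaches $(X_j,0)$ with stepsize $\bar\zeta_{j-1}$ without leaving the axis. This is true for $j=0$. Assume it for some $j\le J$.

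\emph{From $X_j$ to $Y_j$.} Let $x\in[X_j,Y_j]$ and $\bar\zeta_j\le\zeta\le\zeta^0$. Lemma \ref{lem:mask} applies, by \eqref{eq:zbar} and because $\frac12+\zeta^0a_0\le1\le r_j$. It gives $d=(a_j,0)$. By convexity, the trial point decreases $f$ by at most $\zeta a_j^2<\gamma\zeta$, so (C1) does not apply. Rule (C2) applies exactly at the stepsizes $\bar\zeta_{j-1},\theta\bar\zeta_{j-1},\dots$ that exceed $\bar\zeta_j$. The corresponding moves $\zeta a_j$ add up to $Y_j-X_j$, and they are accepted because $\varphi$ decreases on $[0,Y_J]$. So the algorithm arrives at $(Y_j,0)$ with stepsize $\bar\zeta_j$ and calls the linesearch.

\emph{From $Y_j$ to $X_{j+1}$.} The linesearch tries the displacements $s=\bar\zeta_ja_j\delta^{-i}$, $i\ge0$, and its test reads
\[
\varphi(Y_j)-\varphi(Y_j+s)\ge\gamma a_js .
\]
Let $j<J$. At $s=s_j$ the left side equals $\bar\gamma a_js_j$. By \eqref{eq:b} and convexity, the test holds for all $s\le s_j$, and $\varphi$ decreases on this range. At $s=s_j/\delta$ the left side is at most
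\[
\bar\gamma a_js_j+\kappa a_js_j(1/\delta-1)<\gamma a_js_j/\delta .
\]
So the linesearch stops at $s_j$.

Let $j=J$. Then $\varphi$ has slope $-a_J$ on $[Y_J,Y_J+\delta s_J]$, so all trials up to $\delta s_J$ are accepted. At $s_J$ the decrease is $a_Js_J-L\varrho^2$. By \eqref{eq:threshold},
\[
L\varrho^2=16\gamma/L\le\min\{1-\gamma,1-\delta\}\,\delta\Delta/2\le\min\{1-\gamma,1-\delta\}\,a_Js_J .
\]
The decrease is therefore at least $\max\{\gamma,\delta\}a_Js_J$, and $s_J$ meets both requirements of the linesearch. The next trial is rejected, because $\varphi$ increases beyond $X_{J+1}$.

In both cases $\widetilde\alpha\|d\|^2=a_js_j>\tau\bar\zeta_j$, so there is no cut. The claim follows.

\emph{The slow phase.} The algorithm is now at $(X_{J+1},0)$ with stepsize $\bar\zeta_J$. Suppose that $x$ and $x-\bar\zeta_J\varphi'(x)$ lie in the interval of \eqref{eq:wall}. Then Lemma \ref{lem:mask} applies with $j=J+1$. The trial point moves left by at least $\sqrt\gamma\,\bar\zeta_J$ and at most $L\varrho\bar\zeta_J$. It decreases $f$ by at least $\gamma\bar\zeta_J$, so (C1) accepts it. The interval has length $\varrho$, so this happens at least $\lfloor1/(L\bar\zeta_J)\rfloor$ times in a row. By \eqref{eq:zbar},
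\[
\frac1{L\bar\zeta_J}>\frac{\tau\exp(bJ)}{La_0}\ge\frac{\tau\kappa}{LA\eps}\exp(c/\eps),\qquad c=\frac{b\kappa\delta\Delta}{20A}.
\]
For small $\eps$ the factor in front of the exponential exceeds $2$, which concludes the proof.
\end{proof}

\subsection{A matching upper bound for the monotone algorithm}

In the rest of this section the problem satisfies the conditions defining $\F$, except that Assumption \ref{ass:coercive} is not needed. The permutations are arbitrary. The letter $C$ denotes constants that depend only on $\ell$, $\Delta$, $\sigma_0$ and the parameters of the algorithm. We write $\CMA'$ for \CMA\ with the test in (C2) replaced by $\|d^k\|^2\le\tau\zeta^k$.

The following facts are common to \CMA, $\CMA'$ and \NMCMA. The linesearch terminates, because it is called with $d^k\ne0$ and $f$ is bounded below. The rules give $f(w^k)\le f(w^0)$, hence $\|g^k\|^2\le2\ell\Delta$. With $\rho^k=1+\|w^k-w^0\|$, Lemma \ref{lem:error} and \eqref{eq:growth} yield
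\begin{equation}\label{eq:ed}
\|e^k\|\le C\zeta^k\rho^k,\qquad \|d^k\|\le C(1+\zeta^k\rho^k).
\end{equation}
\emph{Stage} $j$ consists of the iterations with $\zeta^k=\zeta_j:=\theta^j\zeta^0$. In \CMA\ and $\CMA'$, an iteration without a cut decreases $f$ by at least $\gamma\min\{1,\tau\}\zeta_j$. In \NMCMA, $R^k$ is nonincreasing, and $M+1$ consecutive iterations without a cut decrease it by at least the same amount. So each stage is finite. Its length $n_j$ and its last index $k_j$ satisfy
\begin{equation}\label{eq:count}
n_j\le C/\zeta_j,\qquad k_j+1=\sum_{i\le j}n_i\le C/\zeta_j .
\end{equation}

\begin{lemma}\label{lem:cut}
In any of the three algorithms, suppose that $\|e^k\|\le\bar e$. Then, with $C$ depending also on $\bar e$,
\begin{itemize}
\item[i)] $f(w^{k+1})\le f(w^k)+C\zeta^k$;
\item[ii)] if iteration $k$ makes a cut, then $\|g^k\|\le C\bigl(\|e^k\|+\sqrt{\zeta^k}\bigr)$.
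\end{itemize}
\end{lemma}
\begin{proof}
We have $\|d^k\|\le C$ and $f(w^{k+1})\le\max\{f(w^k),f(\widetilde w^k)\}$. The descent lemma then gives i).

For ii) we drop the index $k$. It suffices to bound $\|d\|$. If the cut comes from the second rule, then $\|d\|\le C\sqrt\zeta$. Otherwise let $a$ be the step that the linesearch rejects. It is $\zeta$ if the linesearch returns $0$, and the returned step divided by $\delta$ if not. On $[0,a]$, the derivative of $t\mapsto f(w+td)$ is at most
\[
U=-\|d\|^2+\|e\|\|d\|+\ell a\|d\|^2 .
\]
In (C3), the step $a$ would be accepted if $U\le-\gamma\|d\|^2$. Hence, using the condition for the cut,
\[
(1-\gamma)\|d\|^2<\|e\|\|d\|+\ell a\|d\|^2,\qquad a\|d\|^2\le\max\{\zeta\|d\|^2,\tau\zeta/\delta\}\le C\zeta .
\]
In (N3), it would be accepted if $U\le-\gamma a\|d\|^2$, because $R\ge f(w)$. Hence
\[
\|d\|<\|e\|+(\ell+\gamma)a\|d\|,\qquad a\|d\|\le\max\{\zeta\|d\|,\sqrt{\tau\zeta}/\delta\}\le C\sqrt\zeta .
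\]
In both cases $\|d\|\le C(\|e\|+\sqrt\zeta)$.
\end{proof}

\begin{proposition}\label{prop:cma}
Let Assumption \ref{ass:smooth} hold, $f(w^0)-\inf f\le\Delta$, $\sigma(w^0)\le\sigma_0$ and $0<\eps\le1$. Then \CMA\ produces an $\eps$-stationary iterate within $\exp(C/\eps)$ epochs, and $\CMA'$ within $C\eps^{-2}$ epochs.
\end{proposition}
\begin{proof}
Put $D^k=\max\{0,f(w^k)-f(w^{k+1})\}$, and let $\Delta_j$ be the sum of $D^k$ over stage $j$. Only the last iteration of a stage can increase $f$, so $\Delta_j\le\Delta$.

Consider \CMA. A positive step returned by the linesearch has length at most $D^k/(\gamma\|d^k\|)\le D^k/(\gamma\tau\zeta_j)$. Any other step has length at most $\zeta_j\|d^k\|$. So \eqref{eq:ed} gives, in stage $j$,
\begin{equation}\label{eq:rho}
\rho^{k+1}\le(1+C\zeta_j^2)\rho^k+C\zeta_j+CD^k/\zeta_j .
\end{equation}
Let $E_j$ be the maximum of $\zeta_j\rho^k$ over the indices of stage $j$ and the index $k_j+1$, and let $E_{-1}=0$. Iterating \eqref{eq:rho} at most $C/\zeta_j$ times gives
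\[
E_j\le\exp(C\zeta_j)\,(\theta E_{j-1}+C\zeta_j+C\Delta_j).
\]
Since $\sum_j\zeta_j\le C$, it follows that
\begin{equation}\label{eq:conv}
E_j\le C\sum_{i\le j}\theta^{j-i}(\zeta_i+\Delta_i).
\end{equation}
In particular $E_j\le C$. So the errors are bounded by \eqref{eq:ed}, and Lemma \ref{lem:cut} applies. By part i), $f$ increases by at most $C\zeta_j$ in stage $j$. Therefore $\sum_j\Delta_j\le C$, and \eqref{eq:conv} gives $\sum_jE_j\le C$. By part ii),
\[
\sum_{j\ge0}\|g^{k_j}\|\le C\sum_{j\ge0}\bigl(E_j+\sqrt{\zeta_j}\bigr)\le C .
\]
So $\|g^{k_j}\|\le\eps$ for some $j\le C/\eps$, and $k_j\le\exp(C/\eps)$ by \eqref{eq:count}.

In $\CMA'$ the linesearch is called only if $\|d^k\|>\sqrt{\tau\zeta_j}$. The last term of \eqref{eq:rho} becomes $CD^k/\sqrt{\zeta_j}$, and \eqref{eq:conv} becomes
\[
E_j\le C\sum_{i\le j}\theta^{j-i}\sqrt{\zeta_i}\le C\sqrt{\zeta_j}.
\]
Lemma \ref{lem:cut} gives $\|g^{k_j}\|\le C\sqrt{\zeta_j}$. At the first $j$ for which this bound is at most $\eps$, we have $\zeta_j\ge\eps^2/C$. Then $k_j\le C\eps^{-2}$ by \eqref{eq:count}.
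\end{proof}

\begin{remark}\label{rem:scope}
The problem in Proposition \ref{prop:exp} depends on $\eps$, and its level set is exponentially long. Some feature of this kind is necessary. If $\sigma\le\bar\sigma$ on the initial level set, then $\|e^k\|\le C(1+\bar\sigma)\zeta^k$. Lemma \ref{lem:cut} and \eqref{eq:count} then give $O(\eps^{-2})$ epochs for \CMA, with a constant that depends on $\bar\sigma$. Proposition \ref{prop:exp} shows that no polynomial bound for \CMA\ can do without additional data such as $\bar\sigma$. The bounds for IG, RR, $\CMA'$ and \NMCMA\ need none.
\end{remark}

\subsection{The nonmonotone algorithm}

The tests of \NMCMA\ bound the length of each step, and this rules out the mechanism of Proposition \ref{prop:exp}.

\begin{proposition}\label{prop:nmcma}
Under the hypotheses of Proposition \ref{prop:cma}, \NMCMA\ produces an $\eps$-stationary iterate within $C\eps^{-2}$ epochs.
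\end{proposition}
\begin{proof}
Here we put $D^k=R^k-f(w^{k+1})\in[0,\Delta]$. The rules give
\begin{equation}\label{eq:steplength}
\|w^{k+1}-w^k\|\le\max\bigl\{D^k/\gamma,\sqrt{D^k/\gamma}\bigr\}\le C\sqrt{D^k}.
\end{equation}
Hence $\rho^k\le C(k+1)$. By \eqref{eq:count} and \eqref{eq:ed}, the errors are bounded and Lemma \ref{lem:cut} applies.

By part i), the increases of $f$ during stage $j$ add up to at most $Cn_j\zeta_j\le C$. So the sum of $|f(w^{k+1})-f(w^k)|$ over the stage is at most $C$. Now
\[
D^k\le\sum_{i=\max\{0,k-M\}}^{k}|f(w^{i+1})-f(w^i)| .
\]
As $k$ ranges over the stage, each term on the right occurs at most $M+1$ times. At most $M$ of these terms precede the stage, and each of them is at most $\Delta$. Thus the sum of $D^k$ over the stage is at most $C$.

By \eqref{eq:steplength} and the Cauchy--Schwarz inequality, the path length in stage $j$ is at most $C\sqrt{n_j}\le C/\sqrt{\zeta_j}$. Summing over the stages gives $\rho^k\le C/\sqrt{\zeta^k}$, so $\|e^k\|\le C\sqrt{\zeta^k}$. Part ii) yields $\|g^{k_j}\|\le C\sqrt{\zeta_j}$, and we conclude as for $\CMA'$.
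\end{proof}

\section{A lower bound on the number of extrapolations}\label{sec:tradeoff}

In this section $\zeta^k\in(0,1/L]$ and $\alpha^k\in\R$ are arbitrary. In particular, they may be chosen with full knowledge of the problem. We treat two regimes together. In the \emph{fixed-order} regime every epoch uses the order $1,\dots,P$, and we set $\beta=1$. In the \emph{free-order} regime every permutation is admissible at every epoch, and we set $\beta=\frac12$. In both, $\omega=P^{\beta-1}$.

The hard problem contains a chain of $T$ coordinates that must be activated one after another. We add a barrier that pushes the newest coordinate back whenever an auxiliary variable $z$ is away from the origin. Unless the stepsize is tiny, the components move $z$ so much during an epoch that the barrier is usually up. A plain epoch then makes almost no progress, while an extrapolation gains at most one coordinate.

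The chain is that of Carmon, Duchi, Hinder and Sidford \cite{CDHS20}, and the smooth detection of its newest coordinate is adapted from \cite{ACDFSW23}. Starting far from the noisy region is an idea of \cite{FKUH26}. That oscillations within an epoch can be turned into a bias is known from the convex examples of \cite{RGP20,CLY23}. We use the following published result.

\begin{lemma}[\cite{CDHS20}; see {\cite[Lemma 2]{ACDFSW23}}]\label{lem:chain}
For each $T\ge1$ there is $\Phi:\R^T\to\R$ with the following properties.
\begin{itemize}
\item[i)] $\Phi(0)-\inf\Phi\le12T$, $\nabla\Phi$ is $152$-Lipschitz, and $\|\nabla\Phi\|_\infty\le23$.
\item[ii)] If $|x_i|\le\frac12$ for all $i\ge j$, then $\partial_i\Phi(x)=0$ for all $i>j$.
\item[iii)] If $|x_T|\le1$, there is an index $i$ with $|x_i|\le1$ and $|\partial_i\Phi(x)|>1$.
\end{itemize}
\end{lemma}

\subsection{The hard problem}

Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Fix a $C^\infty$ function $G\ge0$ with compact support in $(\frac1{10},1)$ and $G'=69$ on $[\frac15,\frac12]$. Let $q(t)=\int_0^t\min\{1,\max\{0,s\}\}\,ds$. For $(x,z)\in\R^T\times\R^P$, write $x_{>j}=(x_{j+1},\dots,x_T)$ and define
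\begin{align*}
W(x)&=\sum_{j=1}^TG(|x_j|)\bigl(1-\chi(20\|x_{>j}\|)\bigr),\\
F(x,z)&=\Phi(x)+\sum_{j=1}^Tq(|x_j|-1)+\chi(\|z\|)\,W(x)+q(\|z\|).
\end{align*}

We also need vectors $v_1,\dots,v_P\in\R^P$ with zero sum such that, for $1\le s\le P/2$, any $s$ of them that are consecutive in an admissible order satisfy
\begin{equation}\label{eq:vectors}
\tfrac12s^\beta\le\|v_{h_{i+1}}+\dots+v_{h_{i+s}}\|\le s^\beta .
\end{equation}
For free order, let $v_p$ be the $p$-th unit vector minus $\frac1P(1,\dots,1)$. The squared norm in \eqref{eq:vectors} is then $s(1-s/P)$. For fixed order, let $v_p=(\cos\frac{2\pi p}P,\sin\frac{2\pi p}P,0,\dots,0)$. The norm is then $\sin(\pi s/P)/\sin(\pi/P)\in[2s/\pi,s]$.

The components, whose average is $F$, are
\[
F_p(x,z)=F(x,z)+T\,\langle v_p,z\rangle\bigl(1-\chi(\|z\|/T)\bigr).
\]
The starting point is $(0,z^0)$ with $\|z^0\|=2T$. All the $\nabla F_p$ coincide there. Progress is measured by the convex sets
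\[
S_j(r)=\{x\in\R^T:\ x_{>j}=0,\ |x_j|\le r\}.
\]
Below, $\partial_i$ denotes the derivative with respect to $x_i$.

\begin{lemma}\label{lem:F}
There is an absolute constant $C_0\ge23$ such that the following hold.
\begin{itemize}
\item[i)] Each $\nabla F_p$ is $C_0$-Lipschitz, $|\partial_iF|\le C_0$ for all $i$, and $\|\nabla_zF\|\le C_0$. Moreover $F$ is coercive and $F(0,z^0)-\inf F\le14T$.
\item[ii)] If $x_T=0$, then $\|\nabla F(x,z)\|\ge1$.
\item[iii)] If $x\in S_j(\frac12)$, then $\partial_iF(x,z)=0$ for all $i>j$. If in addition $|x_j|\ge\frac15$, then
\[
\operatorname{sign}(x_j)\,\partial_jF(x,z)\ge-23+69\,\chi(\|z\|).
\]
\end{itemize}
\end{lemma}
\begin{proof}
i) On the support of the $j$-th term of $W$ we have $|x_j|>\frac1{10}$ and $\|x_{>j}\|\le\frac1{10}$. So the terms have disjoint supports. The first two derivatives of $y\mapsto\chi(\|y\|)$ are bounded independently of the dimension. Hence $W$, $\nabla W$ and $\nabla^2W$ are bounded by absolute constants. The difference $F_p-F$ has the form $T^2\Gamma_p(z/T)$ with $\Gamma_p(y)=\langle v_p,y\rangle(1-\chi(\|y\|))$, so its Hessian is bounded by an absolute constant too. The function $\sum_jq(|x_j|-1)+q(\|z\|)$ is nonnegative and coercive, and has a $1$-Lipschitz gradient. Its partial derivatives in $x$ and its gradient in $z$ are bounded by $1$. Since $W\ge0$ and $W(0)=0$, the assertions follow from Lemma \ref{lem:chain} i).

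ii) If $\|z\|\ge1$, then $\|\nabla_zF\|=1+\chi'(\|z\|)W(x)\ge1$. If $\|z\|<1$, then $\partial_iF=\partial_i\Phi$ for the index $i$ of Lemma \ref{lem:chain} iii).

iii) The function $F-\Phi$ is even in each $x_i$, so its derivative in $x_i$ vanishes when $x_i=0$. With Lemma \ref{lem:chain} ii), this gives the first assertion. If $\frac15\le|x_j|\le\frac12$, then near $x$ we have $W=G(|x_j|)$ and $q(|x_j|-1)=0$. This gives the second.
\end{proof}

\subsection{Analysis of the controlled schemes}

\begin{lemma}\label{lem:epoch}
Let $\omega T\ge16000\,C_0$ and $\vartheta=48C_0/(\omega T)$. Run an epoch on $F_1,\dots,F_P$, in an admissible order and with a stepsize $0<\eta\le1/(1000C_0)$. Suppose that it starts from $(x,z)$ with $x\in S_j(r)$, $0.3\le r\le0.4$, and $z$ arbitrary. Then the $x$-part of every inner iterate lies in $S_j(\frac12)$, and that of the last one lies in $S_j(r+\vartheta)$.
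\end{lemma}
\begin{proof}
Let $(x^{(i)},z^{(i)})$, $0\le i\le P$, be the inner iterates, and let $y_i=|x^{(i)}_j|$. Note that $\nabla_xF_p=\nabla_xF$. By Lemma \ref{lem:F},
\begin{equation}\label{eq:onestep}
x^{(i)}\in S_j(\tfrac12)\quad\Longrightarrow\quad x^{(i+1)}_{>j}=0\ \text{ and }\ |x^{(i+1)}_j-x^{(i)}_j|\le C_0\eta .
\end{equation}

\emph{Small stepsizes.} Suppose $\eta T\lfloor P/2\rfloor^\beta<16$. Since $\lfloor P/2\rfloor\ge P/3$, we get $C_0\eta P\le\vartheta\le0.003$. The assertions follow from \eqref{eq:onestep} by induction.

\emph{Large stepsizes.} Otherwise, let $s\le P/2$ be the least positive integer with $\eta Ts^\beta\ge16$. By minimality, $\eta T(s-1)^\beta<16$. Therefore
\begin{equation}\label{eq:s}
\eta Ts^\beta\le16+\eta T,\qquad C_0\eta s\le C_0\eta+\frac{16C_0}{\omega T}\le0.002 .
\end{equation}
Call an index $i\in\{0,\dots,P-1\}$ \emph{open} if $\|z^{(i)}\|<2$, and \emph{closed} otherwise.

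We claim that if $i$ is open and $i+s<P$, then $i+s$ is closed. On the ball $\|z\|\le T$ we have $\nabla_zF_p=\nabla_zF+Tv_p$. Let $1\le t\le s$, and suppose that $z^{(i)},\dots,z^{(i+t-1)}$ lie in this ball. Then
\[
\bigl\|z^{(i+t)}+\eta T(v_{h_{i+1}}+\dots+v_{h_{i+t}})\bigr\|\le\|z^{(i)}\|+C_0\eta t\le3 .
\]
By \eqref{eq:vectors} and \eqref{eq:s}, $\|z^{(i+t)}\|\le19+\eta T\le T$. By induction the estimate holds for $t=s$, and then \eqref{eq:vectors} gives $\|z^{(i+s)}\|\ge8-3$. This proves the claim.

Write $n_o(I)$ and $n_c(I)$ for the numbers of open and closed indices in an interval $I$. The claim gives $n_o(I)\le n_c(I)+s$. Moreover, each of the $s$ disjoint pairs $\{i,i+s\}$, $0\le i<s$, contains a closed index. For the whole epoch $I_0=\{0,\dots,P-1\}$ we thus have $n_c(I_0)\ge s$, and so $n_o(I_0)\le2n_c(I_0)$.

Suppose $x^{(i)}\in S_j(\frac12)$ and $y_i\ge\frac15$. By \eqref{eq:onestep}, the next step does not change the sign of $x_j$. By Lemma \ref{lem:F} iii), $y_{i+1}-y_i\le23\eta$ if $i$ is open, and $y_{i+1}-y_i\le-46\eta$ if $i$ is closed. Over any interval of such indices, $y$ therefore grows by at most $23\eta s\le0.002$. If the interval is $I_0$, it does not grow.

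We finish by induction on $t\le P$. Assume $x^{(i)}\in S_j(\frac12)$ for all $i<t$, so that $x^{(t)}_{>j}=0$. If $y_i\ge\frac15$ for all $i<t$, then $y_t\le r+0.002\le\frac12$, and $y_t\le r$ when $t=P$. Otherwise, we start from the last $i<t$ with $y_i<\frac15$ and obtain $y_t\le\frac15+C_0\eta+0.002\le r$. In both cases $x^{(t)}\in S_j(\frac12)$, and $x^{(P)}\in S_j(r)$.
\end{proof}

We can now prove the second lower bound.

\begin{proposition}\label{prop:tradeoff}
There is an absolute constant $c>0$ with the following property. Let $P\ge2$ and $L,\Delta,\eps>0$, put $N=PL\Delta/\eps^2$, and let $\omega=1$ for fixed order and $\omega=P^{-1/2}$ for free order. Suppose $c\,\omega N\ge1$. Then there is a problem in $\F(P,L,\Delta,0)$, of dimension $O(N+P)$, such that every run of \eqref{eq:outer} with admissible orders, stepsizes $\zeta^k\in(0,1/L]$,
\[
K\le c\,\omega N^2\ \text{epochs}\qquad\text{and}\qquad m\le cN\ \text{extrapolations}
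\]
satisfies $\|\nabla f(w^k)\|\ge2\eps$ for all $k\le K$.
\end{proposition}
\begin{proof}
Put $C_1=1000C_0$, $T=\lfloor N/(56C_1)\rfloor$ and $\nu=2C_1\eps/\ell$. If $c$ is small enough, the hypothesis gives $T\ge N/(112C_1)$ and $\omega T\ge16000C_0$. Define
\[
f_p(w)=\frac{L\nu^2}{C_1}F_p(w/\nu),\qquad w^0=\nu\,(0,z^0).
\]
By Lemma \ref{lem:F} i), both assumptions hold and $f(w^0)-\inf f\le56C_1\eps^2T/\ell\le\Delta$. Also $\sigma(w^0)=0$ and $\nabla f(w)=2\eps\nabla F(w/\nu)$. In the variables $(x,z)=w/\nu$, an epoch with stepsize $\zeta^k$ is an epoch on the $F_p$ with stepsize $\eta=\zeta^kL/C_1\le1/C_1$. So Lemma \ref{lem:epoch} applies.

Let $n_*=\lfloor1/(10\vartheta)\rfloor$, so that $n_*\ge\omega T/(960C_0)$. We maintain two counters $j$ and $0\le i<n_*$, initially $(j,i)=(1,0)$, such that
\[
x^k\in S_j(0.3+i\vartheta).
\]
By Lemma \ref{lem:epoch}, the $x$-part of the trial point lies in $S_j(0.3+(i+1)\vartheta)$. If the epoch is plain, then $x^{k+1}$ lies in the same set, by convexity. Whatever $\alpha^k$ is, we have $x^{k+1}_{>j}=0$, and so $x^{k+1}\in S_{j+1}(0.3)$. We therefore pass to $(j,i+1)$ if the epoch is plain and $i+1<n_*$, and to $(j+1,0)$ otherwise.

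Throughout the run, $j\le1+m+K/n_*$. If $c$ is small enough, then $m\le T/4$ and $K\le n_*T/4$, so $j<T$. Hence $x^k_T=0$ for all $k\le K$, and Lemma \ref{lem:F} ii) concludes the proof.
\end{proof}

\begin{remark}\label{rem:tight}
By Proposition \ref{prop:bench}, both thresholds are sharp on $\F(P,L,\Delta,0)$ up to absolute constants. A run that extrapolates in at most a fraction $\phi$ of its epochs needs at least $c\min\{N/\phi,\ \omega N^2\}$ epochs to reach an $\eps$-stationary point of this problem. The result applies to \NMCMA\ and $\CMA'$, with $\min\{L,1/\zeta^0\}$ in place of $L$. So their $O(\eps^{-2})$ bounds have the optimal order. On these problems they extrapolate, before reaching accuracy $\eps$, in a fraction of their epochs that stays bounded away from zero as $\eps\to0$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have determined the rates that can be attached to the convergence results of \cite{SCLP} when the parameters are fixed and the variance is bounded only at the starting point. After $K$ epochs, the smallest gradient norm has worst-case order $K^{-1/2}$ for \NMCMA. For \CMA, under \eqref{eq:threshold} and $\sigma_0>0$, it has order $1/\log K$, and squaring the norm in one test removes the gap. With inner stepsizes at most $1/L$, no controlled scheme improves on the $\eps^{-4}$ order of the uncontrolled methods unless it extrapolates order $\eps^{-2}$ times. These are worst-case statements, and they do not contradict the good numerical behaviour reported in \cite{SCLP}. We do not know whether Proposition \ref{prop:tradeoff} holds in bounded dimension, or for unbounded inner stepsizes.

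\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:error}]
We drop the index $k$. Put
\[
G_i=\sum_{j\le i}\nabla f_{h_j}(w),\qquad \Xi_i=\sum_{j\le i}\xi_{h_j}(w),\qquad \Sigma_i=\sum_{j\le i}\|\widetilde w_j-w\| .
\]
Assumption \ref{ass:smooth} gives $\|\widetilde w_i-w\|\le\zeta\|G_i\|+\zeta L\Sigma_{i-1}$, that is, $\Sigma_i\le(1+\zeta L)\Sigma_{i-1}+\zeta\|G_i\|$. Since $G_i=(i\,g+\Xi_i)/P$,
\[
\|e\|\le L\Sigma_{P-1}\le\zeta L\exp(\zeta\ell)\sum_{i<P}\|G_i\|\le\tfrac12\zeta\ell\exp(\zeta\ell)(\|g\|+V),\qquad V=\frac2{P^2}\sum_{i<P}\|\Xi_i\| .
\]
The $\xi_p$ add up to zero, so $\|\Xi_i\|\le\frac12\sum_p\|\xi_p\|\le P\sigma/2$, and $V\le\sigma$. For a uniform permutation, $\E\langle\xi_{h_i},\xi_{h_j}\rangle=-\sigma^2/(P-1)$ if $i\ne j$. Hence $\E\|\Xi_i\|^2=i(P-i)\sigma^2/(P-1)$, as in \cite{MKR20}, and
\[
\E V^2\le\frac4{P^3}\sum_{i<P}\E\|\Xi_i\|^2=\frac{2(P+1)}{3P^2}\,\sigma^2\le\frac{\sigma^2}P .\qedhere
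\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
The descent lemma and the identity $2\langle g,d\rangle=\|e\|^2-\|g\|^2-\|d\|^2$ give
\begin{equation}\label{eq:descent}
f(w+\alpha d)\le f(w)-\frac\alpha2\bigl(\|g\|^2-\|e\|^2\bigr)-\frac\alpha2(1-\alpha\ell)\|d\|^2 .
\end{equation}
In case i), each epoch with $\|g^k\|>\eps$ decreases $f$ by at least $3\eps^2/(8\ell)$, which proves the assertion.

In case ii), $\zeta\ell=8N/K\le\frac12$. Lemma \ref{lem:error} gives $\|e^k\|^2\le\frac12\|g^k\|^2+2\zeta^2\ell^2(V^k)^2$. So \eqref{eq:descent} becomes
\[
f(w^{k+1})\le f(w^k)-\frac\zeta4\|g^k\|^2-\frac\zeta4\|d^k\|^2+\zeta^3\ell^2(V^k)^2 .
\]
Let $S=\sum_{k<K}\E\|d^k\|^2$. By the Cauchy--Schwarz inequality, $\E\|w^k-w^0\|^2\le K\zeta^2S$ for $k\le K$. By Lemma \ref{lem:error} and \eqref{eq:growth}, $\E(V^k)^2\le2\omega^2(\sigma_0^2+K\zeta^2\ell^2S)$. Summing over $k<K$,
\[
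\sum_{k<K}\E\|g^k\|^2+S\le\frac{4\Delta}\zeta+8\omega^2K(\zeta\ell)^2\sigma_0^2+8\omega^2K^2(\zeta\ell)^4S .
\]
Since $K\ge182\,\omega N^2$, the last term is at most $S$. The first term on the right equals $K\eps^2/2$. The second is at most $K\eps^2/2$, because $K\ge32\,\omega N\sigma_0/\eps$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT00} D.~P. Bertsekas, J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10 (2000), 627--642.

\bibitem{LMQ} X.~Li, A.~Milzarek, J.~Qiu. Convergence of random reshuffling under the Kurdyka--{\L}ojasiewicz inequality. arXiv:2110.04926.

\bibitem{MKR20} K.~Mishchenko, A.~Khaled, P.~Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.

\bibitem{NTPND21} L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, M.~van Dijk. A unified convergence analysis for shuffling-type gradient methods. \emph{J. Mach. Learn. Res.} 22 (2021).

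\bibitem{MMR22} G.~Malinovsky, K.~Mishchenko, P.~Richt\'arik. Server-side stepsizes and sampling without replacement provably help in federated optimization. arXiv:2201.11066.

\bibitem{SCLP} R.~Seccia, C.~Coppola, G.~Liuzzi, L.~Palagi. Convergence of ease-controlled Random Reshuffling gradient Algorithms under Lipschitz smoothness. arXiv:2212.01848.

\bibitem{GLL86} L.~Grippo, F.~Lampariello, S.~Lucidi. A nonmonotone line search technique for Newton's method. \emph{SIAM J. Numer. Anal.} 23 (1986), 707--716.

\bibitem{SS20} I.~Safran, O.~Shamir. How good is SGD with random shuffling? \emph{COLT}, 2020.

\bibitem{RGP20} S.~Rajput, A.~Gupta, D.~Papailiopoulos. Closing the convergence gap of SGD without replacement. \emph{ICML}, 2020.

\bibitem{CLY23} J.~Cha, J.~Lee, C.~Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. \emph{ICML}, 2023.

\bibitem{E27} K.~Emmanouilidis. Random reshuffling: general analysis and improved rates. arXiv:2612.42798.

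\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184 (2020), 71--120.

\bibitem{ACDFSW23} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.} 199 (2023), 165--214. arXiv:1912.02365.

\bibitem{ZG19} D.~Zhou, Q.~Gu. Lower bounds for smooth nonconvex finite-sum optimization. \emph{ICML}, 2019.

\bibitem{FKUH26} A.~Fazla, E.~C. Kaya, A.~Upadhyay, A.~Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620.

\bibitem{AMW25} A.~Alacaoglu, Y.~Malitsky, S.~J. Wright. Towards weaker variance assumptions for stochastic optimization. arXiv:2504.09951.

\bibitem{CGT10} C.~Cartis, N.~I.~M. Gould, Ph.~L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. \emph{SIAM J. Optim.} 20 (2010), 2833--2852.

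\end{thebibliography}

\end{document}
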